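\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\fF}{\mathfrak F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lp}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\lnm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Well-Conditioned Sparse Random Feature Models Cannot Fit}
\author{Claude}
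\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantee for the hard-ridge random feature expansion (HARFE) is informative when the ridge-augmented feature matrix is well conditioned on sparse vectors and the labels have an accurate sparse fit. We ask whether any choice of activation, weight distribution, data and ridge parameter provides both. None does. For an incoherent matrix with i.i.d.\ columns and any target chosen independently of them, we prove that with high probability every $s$-sparse model has relative ridge loss at least $1/\kappa-\varepsilon$. Here $\kappa$ bounds the condition number of the regularized Gram matrix on $O_\varepsilon(s)$ columns. The bound is sharp for every $\kappa$. Its cause is that projecting out a deterministic direction essentially preserves the lower restricted isometry bound. We also prove versions with explicit constants and no incoherence assumption. They show that, under the isometry hypothesis used for HARFE, the zero vector satisfies an error bound of the same form as the one proved for the algorithm.
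\end{abstract}

\section{Introduction}

Random feature models \cite{RR} approximate a function by a linear combination of features $\phi(\cdot\,;\omega_1),\dots,\phi(\cdot\,;\omega_N)$ whose weights are drawn independently and never trained. Given samples $(x_k,y_k)_{k\le m}$, put $A=m^{-1/2}[\phi(x_k;\omega_j)]$ and $y=m^{-1/2}(y_k)$. The coefficients are usually found by minimizing the ridge loss
\[
J_\lambda(c)=\|y-Ac\|^2+\lambda\|c\|^2 .
\]
With enough features, the minimizer has the statistical accuracy of kernel ridge regression \cite{RuRo}.

Sparse random feature methods draw a large pool of features and keep only a few. The selection can be made by basis pursuit \cite{SRFE} or by greedy algorithms \cite{HARFE,ACW}. The guarantees in \cite{SRFE,CS,HARFE} come from compressive sensing, through bounds on the coherence \cite{SRFE} or the restricted isometry constants \cite{CS} of $A$. The HARFE method of Saha, Schaeffer and Tran \cite{HARFE} runs hard thresholding pursuit \cite{Fou} on
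\[
B=(1+\lambda)^{-1/2}\begin{bmatrix}A\\ \sqrt\lambda\,I_N\end{bmatrix},
\]
whose isometry constants are those of $A$ divided by $1+\lambda$. When $\delta_{6s}(B)<1/\sqrt3$, its $2s$-sparse iterates obey
\begin{equation}\label{eq:harfe}
\|c^n-c\|\le 2\varrho^n\|c\|+\frac{D_1}{\sqrt s}\,\kappa_{1,s}(c)+D_2\sqrt{\frac{J_\lambda(c)}{1+\lambda}}
\qquad\text{for every }c\in\C^N,
\end{equation}
where $\varrho<1$ and $\kappa_{1,s}(c)$ is the $\ell^1$ distance from $c$ to the $s$-sparse vectors \cite[Theorem 3.1]{HARFE}.

In compressive sensing the matrix generates the measurements, so a vector $c$ that makes the right side of \eqref{eq:harfe} small is part of the model. In regression the labels exist before the weights are drawn. It is therefore natural to ask whether such a vector can exist at all when $B$ is a restricted isometry. One might hope to arrange this by adapting the weight distribution to the target, by using sparse weights, or by tuning $\lambda$.

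Conflicts between accuracy and conditioning are known in other settings. The classical one is Schaback's uncertainty relation for radial basis functions \cite{Sch}. Closest to our question, Ming and Yu \cite{MY1,MY2} prove that spectrally accurate random feature matrices are exponentially ill-conditioned. They use smoothness to approximate all the features in one low-dimensional space, and they study the full matrix. Approximation lower bounds such as \cite{YS,KMS} concern particular hard targets or classes of targets. For Gaussian Fourier features, \cite{SRFE,CS} observe that their conditioning estimates require a large product of the data and weight variances. To our knowledge, no earlier result bounds the error for every target in terms of sparse conditioning alone.

In this work we prove such a bound and determine its sharp constant. The only structure we use is that the columns are i.i.d.\ and independent of the target.

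\subsection{Contributions}
\begin{itemize}
\item Suppose that, with high probability, $A$ is incoherent and $\alpha\|c\|^2\le\|Ac\|^2\le\beta\|c\|^2$ on $O_\varepsilon(s)$-sparse vectors. Our main result, Theorem~\ref{thm:main}, is that with probability $1-\varepsilon$ all $s$-sparse $c$ and all $\lambda\ge0$ satisfy
\[
J_\lambda(c)\ge(\alpha+\lambda-\varepsilon\beta)\|c\|^2
\qquad\text{and}\qquad
J_\lambda(c)\ge\Big(\frac{\alpha+\lambda}{\beta+\lambda}-\varepsilon\Big)\|y\|^2 .
\]
Both constants are optimal. The first inequality can fail if conditioning is assumed only at order $3s$ (Section~\ref{sec:ex}).
\item We give two explicit bounds that need only order $2s$ and no incoherence. If $2N$ features have isometry constant $\delta$, an $s$-sparse model built from $N$ of them explains at most a fraction $\delta+\varepsilon$ of $\|y\|^2$, and this is sharp (Theorem~\ref{thm:double}). With no extra features, every $\delta<1$ still gives a positive lower bound (Theorem~\ref{thm:same}).
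\item If the isometry hypothesis of HARFE holds with high probability, then \eqref{eq:harfe} holds with $c^n$ replaced by $0$, $D_1=7$ and $D_2=4$ (Corollary~\ref{cor:harfe}). A similar statement covers every uniformly stable decoder (Corollary~\ref{cor:decoder}).
\end{itemize}

\section{Problem Statement}

Let $H$ be a separable complex Hilbert space, with inner product linear in the second argument. Throughout, $A=[a_1,\dots,a_N]$ has i.i.d.\ columns in $H$, and $y\in H$ is deterministic. For $S\subseteq[N]=\{1,\dots,N\}$, we write $A_S$ and $c_S$ for the restrictions to $S$. Minimizers are always chosen measurably.

Taking $H=L^2(\mu)$, $a_j=\phi(\cdot\,;\omega_j)$ and $y=f$ makes $J_0$ the population risk. Taking $H=\C^m$ and conditioning on the samples makes $J_\lambda$ the training loss. In the second case the labels may be noisy, and the law of the weights may depend on them, provided that the weights are i.i.d.\ given the data. The $q$-sparse weights of \cite{HARFE} are included.

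\begin{definition}[Sparse eigenvalues]
For an integer $k\ge1$, which may exceed $N$, let $c$ range over the unit vectors with at most $k$ nonzero entries, and set
\[
\alpha_k(A)=\min_c\|Ac\|^2,\qquad \beta_k(A)=\max_c\|Ac\|^2,\qquad
\alpha_k(A;y)=\min_c\ \dist(Ac,\C y)^2 .
\]
We also set $\delta_k(A)=\max\{1-\alpha_k(A),\beta_k(A)-1\}$ and $\coh(A)=\max_{i\ne j}|\ip{a_i}{a_j}|$.
\end{definition}

Clearly $\alpha_s(A;y)\le\alpha_s(A)$, and $\alpha_s(A;y)=0$ if $y\neq0$ has an exact $s$-sparse representation. Our problem is to bound $\alpha_s(A;y)$ from below. We may assume $\|y\|=1$, and we do so in the proofs of the lemmas and theorems.

\begin{lemma}\label{lem:basic}
For every $s$-sparse $c$ and every $\lambda\ge0$ with $\beta_s(A)+\lambda>0$,
\[
J_\lambda(c)\ge(\alpha_s(A;y)+\lambda)\|c\|^2,\qquad
J_\lambda(c)\ge\frac{\alpha_s(A;y)+\lambda}{\beta_s(A)+\lambda}\,\|y\|^2 .
\]
\end{lemma}
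\begin{proof}
The first inequality is immediate. The second is trivial if $\|Ac\|^2+\lambda\|c\|^2=0$, and otherwise follows from
\begin{equation}\label{eq:line}
\min_{t\in\C}J_\lambda(tc)=1-\frac{|\ip y{Ac}|^2}{\|Ac\|^2+\lambda\|c\|^2}
=\frac{\dist(Ac,\C y)^2+\lambda\|c\|^2}{\|Ac\|^2+\lambda\|c\|^2}.
\end{equation}
\end{proof}

\section{Theoretical Discussion}

We start with the two explicit bounds. The idea is that if one pool of features fits $y$, then so does a resampled pool, and the difference of the two fits is a sparse vector that is nearly in the kernel. The main theorem needs a different argument.

\subsection{Explicit Bounds}

\begin{lemma}\label{lem:two}
Let $(A,\one_\cE)$ and $(A',\one_{\cE'})$ be conditionally i.i.d.\ given a $\sigma$-field $\fF$, and suppose that $\alpha_s(A;y)\le\rho$ on the event $\cE$. Let $c=c(A)$ attain $\alpha_s(A;y)$, with its phase chosen so that $t=\ip y{Ac}\ge0$. Define $c',t'$ from $A'$ in the same way. Put $(\gamma,\gamma')=(t',t)/\sqrt{t^2+t'^2}$, or $\gamma=\gamma'=1/\sqrt2$ if $t=t'=0$. Then
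\[
\Prob(\cE\cap\cE')\ge\Prob(\cE)^2,\qquad
\E\big[\one_{\cE\cap\cE'}\|\gamma Ac-\gamma'A'c'\|^2\big]\le\rho\,\Prob(\cE\cap\cE').
\]
\end{lemma}
\begin{proof}
The first claim is Jensen's inequality. Let $v=Ac-ty$ and $v'=A'c'-t'y$. Since $\gamma t=\gamma't'$, on $\cE\cap\cE'$ we have
\[
\|\gamma Ac-\gamma'A'c'\|^2=\|\gamma v-\gamma'v'\|^2\le\rho-2\gamma\gamma'\re\ip v{v'}.
\]
Moreover $\gamma\gamma'=\frac12\one_{t=0}\one_{t'=0}+\int_0^\infty te^{-rt^2}\,t'e^{-rt'^2}\,dr$. It remains to note that, for every bounded real function $f$,
\[
\E\big[\one_{\cE\cap\cE'}f(t)f(t')\ip v{v'}\big]=\E\big\|\E[\one_\cE f(t)v\mid\fF]\big\|^2\ge0.\qedhere
\]
\end{proof}

\begin{theorem}[Conditioning of a doubled pool]\label{thm:double}
Let $\tilde A=[A,A']$, where $A'$ is an independent copy of $A$. Suppose that $\alpha\le\alpha_{2s}(\tilde A)$ and $\beta_{2s}(\tilde A)\le\beta$ with probability at least $1-\eta$. Fix $\varepsilon\in(0,1)$ and $\lambda\ge0$ with $\alpha+\lambda>0$. Each of the following holds with probability at least $1-\sqrt{\eta/\varepsilon}$.
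\begin{enumerate}
\item[(a)] $\alpha_s(A;y)\ge(1-\varepsilon)\alpha$. Here $\beta=\infty$ is allowed.
\item[(b)] $J_\lambda(c)\ge(1-\delta-\varepsilon)\|y\|^2$ for all $s$-sparse $c$, where $\delta=\dfrac{\beta-\alpha}{\beta+\alpha+2\lambda}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each part, let $\cE$ be the event of failure, $\cE'$ its copy for $A'$, and $p=\Prob(\cE)$.

(a) We may assume $\alpha>0$. The vector $(\gamma c,-\gamma'c')$ from Lemma~\ref{lem:two} is a $2s$-sparse unit vector. Hence $\alpha(p^2-\eta)\le(1-\varepsilon)\alpha p^2$.

(b) By \eqref{eq:line}, on $\cE$ there is an $s$-sparse $c$ with $\|Ac\|^2+\lambda\|c\|^2=1$ and $\ip y{Ac}\ge\sqrt{\delta+\varepsilon}$. Choose $c'$ likewise, and let $r=\re\ip{Ac}{A'c'}\le1$. The vectors $(c,\pm c')$ have equal norms, and the form $\|\tilde A\,\cdot\|^2+\lambda\|\cdot\|^2$ takes the values $2\pm2r$ on them. As in the proof of Wielandt's inequality \cite{HJ}, the eigenvalue bounds then force $(1+r)(\alpha+\lambda)\le(1-r)(\beta+\lambda)$, that is, $r\le\delta$. Therefore
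\[
(\delta+\varepsilon)p^2\le\|\E[\one_\cE Ac]\|^2=\E[\one_{\cE\cap\cE'}\,r]\le\delta p^2+\eta.\qedhere
\]
\end{proof}

In (b), $\delta$ can be any bound on the order-$2s$ isometry constant of the matrix $B$ built from $2N$ features. To avoid the extra features we use random sparsification, in the spirit of Maurey's method \cite{Pis}. For $0<\delta<1$ define
\[
\psi(\delta)=\max_{0\le x\le1}x(1-\delta-\delta x)=
\begin{cases}1-2\delta,&\delta\le1/3,\\ (1-\delta)^2/(4\delta),&\delta\ge1/3.\end{cases}
\]

\begin{theorem}[Conditioning of the same pool]\label{thm:same}
Suppose that $\|a_1\|\le1$ almost surely, and that $\alpha_{2s}(A)\ge1-\delta$ with probability at least $1-\eta$. If $0<\varepsilon<\psi(\delta)$ and $N\ge8/\varepsilon$, then
\[
\Prob\big(\alpha_s(A;y)<\psi(\delta)-\varepsilon\big)\le16\sqrt{\eta/\varepsilon^3}.
\]
\end{theorem}
\begin{proof}
Call this probability $p$. Let $x_*$ attain $\psi=\psi(\delta)$, and put $n=\lfloor x_*(N-1)\rfloor$ and $\tau=x_*-\varepsilon/2>0$. Then $n/N\ge x_*-\varepsilon/4$. Choose an independent uniform $n$-subset $R\subset[N]$, and form $A'$ by replacing the columns in $R$ with fresh copies. With $c$ as in Lemma~\ref{lem:two}, let
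\[
\cE=\{\alpha_s(A;y)<\psi-\varepsilon,\ \|c_R\|^2\ge\tau\},
\]
and define $\cE'$ from $A'$ and $R$. Given $A$, the variable $\|c_R\|^2\in[0,1]$ has mean $n/N$, so $\Prob(\cE)\ge p\varepsilon/4$. Lemma~\ref{lem:two} applies, with $\fF$ generated by $R$ and the columns outside $R$.

Let $\hat A$ collect all $N+n$ columns, and regard $h=\gamma c-\gamma'c'$ as a $2s$-sparse vector in $\C^{N+n}$. The old and new columns indexed by $R$ occupy different coordinates. Thus $\tau\le\|h\|^2\le2$ on $\cE\cap\cE'$.

Now let $T$ be an independent uniform $N$-subset of $[N+n]$. Then $\hat A_T$ has the law of $A$. With $\pi=\frac N{N+n}\ge\frac12$ and $\vartheta=\frac{N-1}{N+n-1}\ge\frac12$, expanding the square gives
\[
\E_T\|h_T\|^2=\pi\|h\|^2,\qquad
\E_T\|\hat Ah_T\|^2\le\pi\vartheta\|\hat Ah\|^2+\pi(1-\vartheta)\|h\|^2 .
\]
On the other hand, $\|\hat Ah_T\|^2\ge(1-\delta)\|h_T\|^2-2\cdot\one\{\alpha_{2s}(\hat A_T)<1-\delta\}$. Take expectations on $\cE\cap\cE'$ and divide by $\pi\vartheta$:
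\[
\E\Big[\one_{\cE\cap\cE'}\big(\|\hat Ah\|^2-(1-\delta/\vartheta)\|h\|^2\big)\Big]\ge-8\eta .
\]
Since $1-\delta/\vartheta\ge1-\delta-\delta x_*\in(0,1]$, we have $(1-\delta/\vartheta)\tau\ge\psi-\varepsilon/2$. Lemma~\ref{lem:two} now yields $(p\varepsilon/4)^2\,\varepsilon/2\le8\eta$.
\end{proof}

\subsection{The Sharp Bound}

Theorem~\ref{thm:double} loses nothing in the constants but doubles the pool. Theorem~\ref{thm:same} keeps the pool but replaces $1-\delta$ by $\psi(\delta)$. The next result avoids both losses.

\begin{theorem}[Accuracy against conditioning]\label{thm:main}
For every $\varepsilon\in(0,1)$ there is an integer $K$, depending only on $\varepsilon$, with the following property. Let $N\ge2$, $s\ge1$ and $0<\alpha\le\beta$. Suppose that, with probability at least $1-1/K$,
\[
\alpha_{Ks}(A)\ge\alpha,\qquad \beta_{Ks}(A)\le\beta,\qquad \coh(A)\le\beta/K .
\]
Then for every $y\in H$, with probability at least $1-\varepsilon$, we have $\alpha_s(A;y)\ge\alpha-\varepsilon\beta$ and
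\[
J_\lambda(c)\ge\Big(\frac{\alpha+\lambda}{\beta+\lambda}-\varepsilon\Big)\|y\|^2
\qquad\text{for all $s$-sparse $c$ and all }\lambda\ge0 .
\]
\end{theorem}

The proof shows that sparse regression with a \emph{negative} ridge parameter $-z>-\alpha$ still has a nonnegative optimal value. We pass to an ultraproduct \cite{Hei}, in which the $O(s)$-sparse vectors form a linear space and hard thresholding becomes a linear operator. There we use a block form of the leave-one-out method of random matrix theory \cite{SB}. The main difficulty is that the selected support depends on all the columns. Steps 3 and 4 deal with it.

\begin{proof}
By Lemma~\ref{lem:basic}, after halving $\varepsilon$ and enlarging $K$, it suffices to prove the claim about $\alpha_s(A;y)$. Suppose it fails for some $\varepsilon$. Take a counterexample with $K=\nu$ for each $\nu$, scaled so that $\beta=1$. All objects now depend on $\nu$, and $o(1)$ refers to $\nu\to\infty$.

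Necessarily $\varepsilon<\alpha\le1$, so along a subsequence $\alpha\to\alpha_\infty\ge\varepsilon$. Fix $z=\alpha_\infty-\varepsilon/2$ and $g=\varepsilon/4$. For $I\subseteq[N]$ let
\[
\cG_I=\{\alpha_{\nu s}(A_I)\ge z+g,\ \ \beta_{\nu s}(A_I)\le1,\ \ \coh(A_I)\le1/\nu\},\qquad \cG=\cG_{[N]}\subseteq\cG_I .
\]
Condition on the event $\max_j\|a_j\|\le1$, which contains $\cG$. The columns remain i.i.d., and for large $\nu$
\begin{equation}\label{eq:bad}
\|a_j\|\le1,\qquad \Prob(\cG)\ge1-1/\nu,\qquad \Prob\big(\alpha_s(A;y)\le z-g\big)\ge\varepsilon/2 .
\end{equation}
Below, $C$ and the constants in $O(\cdot)$ depend only on $g$.

\medskip\noindent\textbf{Step 1: correlations with a fixed vector.}
The estimates in this step are uniform over deterministic unit vectors $w$ and sets $I$. Fix $\theta\in(0,1)$ and let $q=\Prob(|\ip{a_1}w|>\theta)$. If $q>0$, let $a,a'$ be independent columns conditioned on this event. Then
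\[
\E|\ip a{a'}|^2=\|\E\,aa^*\|_{\rm HS}^2\ge(\E|\ip aw|^2)^2\ge\theta^4,
\]
so $|\ip a{a'}|>1/\nu$ with probability at least $\theta^4-\nu^{-2}$. By splitting $[N]$ into halves, we see that two columns satisfy $|\ip{a_j}w|>\theta$ with probability at least $(1-e^{-Nq/3})^2$. The product of these two bounds is at most $\Prob(\cG^c)$. Hence $Nq=o(1)$.

In particular $N\to\infty$. Otherwise $\|A^*y\|\to0$ in probability along a subsequence, and $\alpha_s(A;y)\ge\alpha_s(A)-\|A^*y\|^2$ would contradict \eqref{eq:bad}.

Let $Y_I$ be the sum of those terms $|\ip{a_j}w|^2$, $j\in I$, that exceed $1/(\nu s)$, and let $Y=Y_{[N]}$. On $\cG$, any $\nu s$ terms sum to at most $1$. Thus fewer than $\nu s$ terms are counted, and $Y\le1$. Chebyshev's inequality and independence give
\[
(\E Y-1)_+^2\le2\Var Y,\qquad \Var Y\le\theta^2\,\E Y+Nq .
\]
Since $\theta$ is arbitrary, $\E Y\le1+o(1)$ and $\Var Y=o(1)$. Also $\E Y_I=\frac{|I|}N\E Y$ and $\Var Y_I\le\Var Y$. So for each fixed $k$, with probability $1-o(1)$,
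\begin{equation}\label{eq:top}
\max_{S\subseteq I,\ |S|\le ks}\|A_S^*w\|^2\le Y_I+\frac k\nu\le\frac{|I|}N+o(1).
\end{equation}

\medskip\noindent\textbf{Step 2: the limit spaces.}
Enlarge the probability space by uniform signs $\sigma\in\{\pm1\}^N$ and a uniform subset $Q\subseteq[N]$, independent of each other and of $A$. Let $\lim_\nu$ denote the limit along a fixed free ultrafilter. For sequences $X=(X_\nu)$ of random vectors with uniformly bounded fourth moments, set
\[
\lp X{X'}=\lim_\nu\E\ip{X_\nu}{X'_\nu},\qquad \lnm X^2=\lp XX .
\]
Dividing by null sequences and completing gives a Hilbert space. We do this for sequences with values in $\C$, in $\C^N$ and in $H$, and call the last space $\cH$.

Uniformly bounded sequences are dense, by truncation, and events of probability $o(1)$ can be discarded. Conditional expectations act as orthogonal projections. We say that $X$ \emph{depends only on} $\fF$ if $\E[X\mid\fF]=X$. Such an $X$ is a limit of bounded $\fF$-measurable sequences. Consequently the product rule for independent vectors, and Theorem~\ref{thm:ES} with a fixed number of blocks, remain valid in these spaces.

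Call a random set $S\subseteq[N]$ \emph{small} if $|S|\le ks$ for a constant $k$ independent of $\nu$. For a possibly random set $I$, let $\cV_I$ be the closure of the bounded $\C^N$-valued sequences whose support is a small subset of $I$. A union of two small sets is small, so $\cV_I$ is a linear space. The map $c\mapsto\one_{\cG_I}Ac$ extends to an operator $A_I:\cV_I\to\cH$, which is the restriction of $A:=A_{[N]}$. Its adjoint $A_I^\dagger$ satisfies $z+g\le A_I^\dagger A_I\le1$.

To identify the adjoint, let $T_k$ set to zero the entries of squared modulus at most $1/(ks)$. We claim that, for a bounded sequence $w$,
\begin{equation}\label{eq:adj}
A_I^\dagger w=\lim_{k\to\infty}\one_{\cG_I}T_k(A_I^*w).
\end{equation}
For large $\nu$, the vector $\one_{\cG_I}T_k(A_I^*w)$ has at most $ks\|w\|^2$ nonzero entries and norm at most $\|w\|$. Its increments in $k$ have disjoint supports, so the limit exists in $\cV_I$. If $c$ is $k_0s$-sparse, then $|\ip c{A_I^*w-T_k(A_I^*w)}|\le\|c\|\sqrt{k_0/k}$. This proves \eqref{eq:adj}.

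Define
\[
R_I=(A_I^\dagger A_I-z)^{-1}A_I^\dagger,\qquad M_I=\mathrm{Id}-A_IR_I .
\]
Both have norm at most $C$, and Lemma~\ref{lem:schur} applies to them. For a small set $S$, the operator $M_S$ acts pointwise as $\mathrm{Id}-\one_{\cG_S}A_S(A_S^*A_S-z)^{-1}A_S^*$, which we also denote by $M_S$. We shall use two properties.

\begin{enumerate}
\item[(P1)] The operators $A_I,A_I^\dagger,R_I,M_I$ commute with multiplication by bounded scalar sequences. If $\fF$ determines $I$ and the columns in $I$, they preserve the property of depending only on $\fF$.
\item[(P2)] Fix $L$. Suppose that $\fF$ determines $I$, that $|I|\le\lceil N/L\rceil$, and that given $\fF$ the columns in $I$ are i.i.d.\ with their original law. If $w$ depends only on $\fF$, then $\lnm{A_I^\dagger(\xi w)}\le L^{-1/2}\lnm{\xi w}$ for every bounded scalar sequence $\xi$.
\end{enumerate}

The first assertion of (P1) is clear for $A_I$ and passes to adjoints and inverses. For the second, an element of $\cV_I$ that depends only on $\fF$ is a limit of bounded $\fF$-measurable sequences. These can be given small support by keeping their largest entries in $I$. This settles $A_I$, and \eqref{eq:adj} settles $A_I^\dagger$. The inverse in $R_I$ is a norm limit of polynomials in $A_I^\dagger A_I$. For bounded $w$, (P2) follows by applying \eqref{eq:top} conditionally on $\fF$ and testing against vectors with small support. It extends to all $w$ by density.

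Finally, call $x$ \emph{coordinatewise} if each $x_j$ is a function of $a_j$, and if $\max_j|x_j|$, $\E\|x\|^2$ and $\E|\mathrm{supp}\,x|/s$ are bounded uniformly in $\nu$. By independence, $\E\|x\|^4$ is then bounded. Truncating the norm and the support size shows that $x\in\cV_{[N]}$. It also shows that $A(\sigma x)$ is represented by $\sum_j\sigma_jx_ja_j$, where $\sigma x$ is the entrywise product.

\medskip\noindent\textbf{Step 3: one support serves all signs.}
Let $x$ be coordinatewise and supported on a deterministic set $I'$. Let $I$ be deterministic and disjoint from $I'$, and put $w=A(\sigma x)$. We claim that for every $\theta>0$ there is a small set $S\subseteq I$, determined by the columns in $I\cup I'$, such that
\begin{equation}\label{eq:freeze}
\lnm{M_Iw-M_{S'}w}\le\theta\qquad\text{for every small $S'$ with }S\subseteq S'\subseteq I .
\end{equation}

Let $b=R_Iw$ and $\theta_1>0$. By (P1), there is a bounded sequence $b'$ with small support in $I$, determined by $\sigma$ and the columns in $I\cup I'$, such that $\lnm{b-b'}\le\theta_1$. Expand $b'$ in the Walsh functions $\prod_{j\in U}\sigma_j$, and let $p$ be the part with $|U|\le1$. Let $\Pi$ be the projection onto the terms for which $U$ meets both $Q$ and $Q^c$. By linearity,
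\[
b=R_IA(\sigma x_Q)+R_IA(\sigma x_{Q^c}).
\]
By (P1), the first summand depends only on $(A,Q,\sigma_Q)$ and the second only on $(A,Q,\sigma_{Q^c})$. Hence $\Pi b=0$. A set $U$ with $|U|\ge2$ is split by $Q$ with probability at least $1/2$. Since $b'$ is independent of $Q$, it follows that
\[
\lnm{b'-p}^2\le2\lnm{\Pi b'}^2\le2\theta_1^2 .
\]

Let $\pi_j=\Prob_\sigma(b'_j\ne0)$, and put $S=\{j:\pi_j>\theta_1\}$. This set is small, because $\sum_j\pi_j=\E_\sigma|\mathrm{supp}\,b'|$. H\"older's inequality and Lemma~\ref{lem:Kh} give
\[
\E_\sigma|p_j|^2=\E_\sigma[\overline{p_j}\,b'_j]\le(3\pi_j)^{1/4}(\E_\sigma|p_j|^2)^{1/2}(\E_\sigma|b'_j|^2)^{1/2}.
\]
Thus $\lnm{p_{S^c}}\le(3\theta_1)^{1/4}\lnm{b'}$, and
\[
\lnm{b-b'_S}\le3\theta_1+(3\theta_1)^{1/4}(\lnm b+\theta_1).
\]
On $\cV_I$, the functional $e\mapsto\lnm{w-Ae}^2-z\lnm e^2$ exceeds its minimum by an amount between $g\lnm{e-b}^2$ and $\lnm{e-b}^2$. Its minimizer over $\cV_{S'}$ is $R_{S'}w$, and $b'_S\in\cV_{S'}$. Therefore $g\lnm{R_{S'}w-b}^2\le\lnm{b'_S-b}^2$. Taking $\theta_1$ small proves \eqref{eq:freeze}.

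\medskip\noindent\textbf{Step 4: the Schur complement of a block is nearly diagonal.}
Fix $L\ge2$ and a deterministic partition $I_1,\dots,I_L$ of $[N]$ into blocks whose sizes differ by at most one. Write
\[
M_{-i}=M_{[N]\setminus I_i},\qquad D_i=A_{I_i}^\dagger M_{-i}A_{I_i}-z .
\]
Let $x$ be coordinatewise and supported on $I_i$. We claim that there are real variables $\bar d_j$, $j\in I_i$, bounded by $C$ and determined by the columns in $I_i$, such that
\begin{equation}\label{eq:diag}
\lp x{\bar dx}\ge0,\qquad
\big|\lp r{D_ix}-\lp r{\bar dx}\big|\le CL^{-1/2}\lnm r\,\lnm x
\end{equation}
for every $r\in\cV_{I_i}$ that depends only on the columns. We may assume $\lnm x>0$. Put $\theta=\lnm x/L$.

First we insert signs. Let $I^\pm=\{j\in I_i:\sigma_j=\pm1\}$, and let $r_\pm,x_\pm$ be the restrictions to these sets. Then
\[
\lp r{D_ix}-\lp{\sigma r}{D_i(\sigma x)}
=2\lp{r_+}{A_{I^+}^\dagger M_{-i}Ax_-}+2\lp{r_-}{A_{I^-}^\dagger M_{-i}Ax_+}.
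\]
By (P1), $M_{-i}Ax_\mp$ depends only on $\sigma$ and the columns outside $I^\pm$. By (P2), the right side is $O(L^{-1/2}\lnm r\,\lnm x)$.

Next we fix the support. For $l\ne i$, let $S_l$ be the set given by Step 3 for $I=[N]\setminus(I_i\cup I_l)$. It does not depend on the columns in $I_l$. Let $S$ be the union of all the $S_l$ and of the set given by Step 3 for $I=[N]\setminus I_i$. For $j\in I_i$ put
\[
d_j=\ip{a_j}{M_Sa_j}-z,\qquad d_j^{\,l}=\ip{a_j}{M_{S_l}a_j}-z,\qquad \bar d_j=\E[d_j\mid A_{I_i}].
\]
Lemma~\ref{lem:schur} gives $d_j\ge g$ on $\cG$, so $\lp x{\bar dx}=\lp x{dx}\ge0$. Replacing $M_{-i}$ by $M_S$ through \eqref{eq:freeze} and averaging over $\sigma$, we obtain
\[
\lp{\sigma r}{D_i(\sigma x)}=\lp r{dx}+O(\theta\lnm r).
\]

It remains to replace $d$ by $\bar d$. Fix $l\neq i$, and let $e_j=\|(M_{S\setminus I_l}-M_{S_l})a_j\|\le C$. Both $S\setminus I_l$ and $S_l$ are admissible in \eqref{eq:freeze} for $I=[N]\setminus(I_i\cup I_l)$. Averaging over $\sigma$ therefore gives
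\[
\lnm{ex}=\lnm{(M_{S\setminus I_l}-M_{S_l})A(\sigma x)}\le2\theta .
\]
On $\cG$, Lemma~\ref{lem:schur} applied to the splitting $S=(S\setminus I_l)\cup(S\cap I_l)$ gives
\[
|d_j-d_j^{\,l}|\le e_j+g^{-1}\|A_{S\cap I_l}^*M_{S\setminus I_l}a_j\|^2
\le Ce_j+C\|A_{S\cap I_l}^*M_{S_l}a_j\|^2 .
\]
Both $x_j$ and $M_{S_l}a_j$ are determined by the columns outside $I_l$. Given those columns, \eqref{eq:top} bounds the last term by $C/L+o(1)$ with probability $1-o(1)$, uniformly in $j$. On $\cG$ that term is always at most $C$. Hence
\[
\lnm{(d-d^{\,l})x}^2\le C(\theta^2+L^{-2}\lnm x^2)\le CL^{-2}\lnm x^2 .
\]
Apply Theorem~\ref{thm:ES} to each $d_j$, conditionally on $A_{I_i}$, with the other blocks as the independent variables. Multiplying by $|x_j|^2$ and summing over $j$ gives $\lnm{(d-\bar d)x}^2\le CL^{-1}\lnm x^2$. This proves \eqref{eq:diag}.

\medskip\noindent\textbf{Step 5: the optimal value is nonnegative on average.}
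Let $M=M_{[N]}$, $c=R_{[N]}y$, $u=My=y-Ac$ and $\bar u=\E u$. The number $\lp uy$ is real, and
\[
\lp uy=\lp{\bar u}y=\lnm{\bar u}^2+\lp{\bar u}{Ac}.
\]
We show that $\re\lp{\bar u}{Ac}\ge0$, so that $\lp uy\ge0$.

Fix $\theta\in(0,1)$. Choose a bounded sequence $c'$, determined by the columns, within $\theta$ of $c$. Choose a bounded deterministic sequence $\bar u'$ within $\theta$ of $\bar u$. By Step 1, $t=T_k(A^*\bar u')$ is coordinatewise for each $k$. By \eqref{eq:adj}, we can fix $k$ so that $\lnm{t-A^\dagger\bar u}\le2\theta$. Define
\[
x_j=\one\{t_j\ne0\}\,\E[c'_j\mid a_j].
\]
Then $x$ is coordinatewise, $\lnm x\le\lnm{c'}\le C$, and $\lp tx=\lp t{c'}$. Consequently
\begin{equation}\label{eq:s1}
\lp{\bar u}{Ac}=\lp{\bar u}{Ax}+O(\theta).
\end{equation}

Fix $L$. For each $\nu$ we choose the partition in Step 4 so that, with $I(j)$ the block containing $j$,
\begin{equation}\label{eq:part}
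\sum_j\E\big|\E[c'_j\mid A_{I(j)}]-\E[c'_j\mid a_j]\big|^2\le L^{-1}\E\|c'\|^2 .
\end{equation}
Such a partition exists because \eqref{eq:part} holds on average over a uniform one. Indeed, a Hoeffding component of $c'_j$ indexed by $U$ contributes only if $U\not\subseteq\{j\}$ and $U\subseteq I(j)$ (Theorem~\ref{thm:ES}). This has probability at most $(\lceil N/L\rceil-1)/(N-1)\le1/L$.

Write $c^i,x^i$ for the restrictions to $I_i$, and let $u_{-i}=M_{-i}y$. Lemma~\ref{lem:schur} gives
\begin{equation}\label{eq:cavity}
D_ic^i=A_{I_i}^\dagger u_{-i},\qquad u_{-i}-u=M_{-i}Ac^i .
\end{equation}
By (P1), $u_{-i}$ and $Ax^i$ depend on disjoint sets of columns. Using this, and then (P2) for the deterministic element $\E u_{-i}-\bar u$, we get
\[
\lp{c^i}{D_ix^i}=\lp{u_{-i}}{Ax^i}=\lp{\E u_{-i}}{Ax^i}
=\lp{\bar u}{Ax^i}+O\big(L^{-1/2}\lnm{c^i}\,\lnm{x^i}\big).
\]
Apply \eqref{eq:diag} with $r=c^i$, sum over $i$, and use the Cauchy--Schwarz inequality:
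\begin{equation}\label{eq:s2}
\lp{\bar u}{Ax}=\lp{c'}{\bar dx}+O(\theta+L^{-1/2}).
\end{equation}
The variable $\bar d_jx_j$ is determined by $A_{I(j)}$. So in $\lp{c'}{\bar dx}$ we may replace $c'_j$ by $\E[c'_j\mid A_{I(j)}]$. By \eqref{eq:part}, we may then replace it by $\E[c'_j\mid a_j]$ at a cost of $O(L^{-1/2})$. What remains is $\lp x{\bar dx}\ge0$. Together, \eqref{eq:s1} and \eqref{eq:s2} give $\re\lp{\bar u}{Ac}\ge-C(\theta+L^{-1/2})$, where $\theta$ and $L$ are arbitrary.

\medskip\noindent\textbf{Step 6: the optimal value is deterministic.}
Consider the pointwise inner products $h=\ip yu$ and $h_{-i}=\ip y{u_{-i}}$, which lie in the scalar limit space. For every bounded scalar sequence $\xi$, \eqref{eq:cavity}, (P1) and (P2) give
\[
|\lp\xi{h_{-i}-h}|=|\lp{A_{I_i}^\dagger(\xi u_{-i})}{c^i}|
\le L^{-1/2}\lnm{M_{-i}(\xi y)}\,\lnm{c^i}\le CL^{-1/2}\lnm\xi\,\lnm{c^i}.
\]
Theorem~\ref{thm:ES} yields $\lnm{h-\E h}^2\le\sum_i\lnm{h-h_{-i}}^2\le C/L$ for every $L$. So $h$ equals the constant $\lp yu$, which is nonnegative by Step 5. By Lemma~\ref{lem:schur}, for every bounded $\xi$ and every $e\in\cV_{[N]}$,
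\[
\lnm{\xi y-Ae}^2-z\lnm e^2\ge\lp{\xi y}{M(\xi y)}=h\,\lnm\xi^2\ge0 .
\]
Let $e$ be a vector attaining $\alpha_s(A;y)$ on the event $\cG\cap\{\alpha_s(A;y)\le z-g\}$, and zero elsewhere. Let $\xi=\ip y{Ae}$. By \eqref{eq:bad}, the left side is at most $-g\varepsilon/2$, a contradiction.
\end{proof}

\subsection{Consequences for Sparse Recovery}

We return to the matrix $A$ and the labels $y$ of the introduction. The data may now be random, with the weights i.i.d.\ given the data. Theorems~\ref{thm:double} and~\ref{thm:same} hold unchanged: apply them conditionally and use the concavity of $\sqrt\eta$.

\begin{corollary}[The zero vector satisfies the HARFE bound]\label{cor:harfe}
Let $|\phi|\le1$ and $\lambda\ge0$.
\begin{enumerate}
\item[(a)] Suppose that $N\ge560$ and that $\delta_{4s}(B)\le1/\sqrt3$ with probability at least $1-\eta$. Then with probability at least $1-10^4\sqrt\eta$,
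\[
\|0-c\|\le\frac7{\sqrt s}\,\kappa_{1,s}(c)+4\sqrt{\frac{J_\lambda(c)}{1+\lambda}}\qquad\text{for every }c\in\C^N .
\]
\item[(b)] Suppose that the same isometry hypothesis holds with $2N$ features. Then with probability at least $1-\sqrt{50\eta}$, every $2s$-sparse HARFE iterate on $N$ features, started from zero with any step size, satisfies $\|y-Ac^n\|\ge0.4\,\|y\|$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\delta=1/\sqrt3$.

(a) We first show that $\alpha_{2s}(A;y)+\lambda\ge(1+\lambda)/16$ outside an event of probability $9400\sqrt\eta$. This is trivial for $\lambda\ge1/15$. Otherwise put $\delta'=(1+\lambda)\delta<1$, so that $\delta_{4s}(B)\le\delta$ implies $\alpha_{4s}(A)\ge1-\delta'$. Taking $x=(\sqrt3-1)/2$ in the definition of $\psi$ gives
\[
\psi(\delta')\ge\delta-\tfrac12-\tfrac12\lambda\delta\ge\tfrac1{16}+\tfrac1{70}-\tfrac13\lambda .
\]
The claim follows from Theorem~\ref{thm:same} with $\varepsilon=1/70$ and sparsity $2s$.

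Assume now that this bound and the isometry bound both hold. Let $\tilde y=(1+\lambda)^{-1/2}(y,0)$, so that $\|\tilde y-Bc\|^2=J_\lambda(c)/(1+\lambda)$. Write $c=c'+c''$, where $c'$ holds the $2s$ largest entries, and split $c''$ into groups of $s$ entries in decreasing order of modulus. The $\ell^2$ norm of each group is at most $s^{-1/2}$ times the $\ell^1$ norm of the preceding $s$ entries of $c$. These norms therefore sum to at most $r=\kappa_{1,s}(c)/\sqrt s$. Thus $\|c''\|\le r$ and $\|Bc''\|\le\sqrt{1+\delta}\,r$. By Lemma~\ref{lem:basic},
\[
\|c\|\le4\|\tilde y-Bc'\|+r\le4\|\tilde y-Bc\|+(1+4\sqrt{1+\delta})\,r,
\]
and $1+4\sqrt{1+\delta}<7$.

(b) Theorem~\ref{thm:double}(b) with $\varepsilon=1/50$ gives $J_\lambda(c^n)\ge0.4\|y\|^2$. Each iterate solves the ridge problem on its support. The normal equations give $J_\lambda(c^n)=\ip y{y-Ac^n}\le\|y\|\,\|y-Ac^n\|$.
\end{proof}

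Corollary~\ref{cor:harfe} is consistent with \eqref{eq:harfe}. It says that the right side of \eqref{eq:harfe} is at least a fixed multiple of $\|c\|$, whichever $c$ is chosen. The coherence condition in \cite{SRFE} implies $\delta_{2s}(A)\le4/\sqrt{41}$ by Gershgorin's theorem, so Theorem~\ref{thm:same} applies to it as well when the weights are i.i.d. Changing the algorithm does not remove the obstruction.

\begin{corollary}[Arbitrary decoders]\label{cor:decoder}
Suppose that, with probability at least $1-\eta$, the matrix $\tilde A$ of $2N$ features admits a map $\Delta$ with $\|\Delta(\tilde Ac+e)-c\|\le D\|e\|$ for all $s$-sparse $c$ and all $e$. Then for $\varepsilon\in(0,1)$, with probability at least $1-\sqrt{\eta/\varepsilon}$,
\[
\|0-c\|\le(1-\varepsilon)^{-1/2}D\,\|y-Ac\|\qquad\text{for all $s$-sparse }c\in\C^N .
\]
\end{corollary}
\begin{proof}
If $c,c'$ are $s$-sparse, then $\Delta(\tilde Ac')=c'$, so $\|c'-c\|\le D\|\tilde A(c'-c)\|$. Hence $\alpha_{2s}(\tilde A)\ge D^{-2}$. Apply Theorem~\ref{thm:double}(a) and Lemma~\ref{lem:basic}.
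\end{proof}

\section{Sharpness on Synthetic Examples}\label{sec:ex}

\subsection{Cosine Features Attain the Constants}

Take $H=L^2(\mathcal N(0,I_d))$, the target $y\equiv1$, and features $\cos\ip x{\omega_j}$ with $\omega_j\sim\mathcal N(0,\frac rdI_d)$. Fix $N\ge s\ge2$ and let $d\to\infty$. The inner product of two features is
\[
\tfrac12\big(e^{-\|\omega_i-\omega_j\|^2/2}+e^{-\|\omega_i+\omega_j\|^2/2}\big),
\]
and the inner product of a feature with $y$ is $e^{-\|\omega_j\|^2/2}$. Divide the features by $\sqrt{(1+e^{-2r})/2}$. Then, in probability,
\[
A^*A\to(1-\tau)I+\tau\one\one^*,\qquad A^*y\to\sqrt\tau\,\one,
\]
where $\tau=1/\cosh r$ can be any number in $(0,1)$. In the limit, for $k\ge2$,
\[
\alpha_k(A)=\alpha_s(A;y)=1-\tau,\qquad \beta_k(A)=1-\tau+\tau\min(k,N),\qquad
\min_{s\text{-sparse}}J_\lambda=\frac{1-\tau+\lambda}{1-\tau+\lambda+s\tau}.
\]
With $\alpha=1-\tau$ and $\beta=1-\tau+2s\tau$, both parts of Theorem~\ref{thm:double} become equalities at $\varepsilon=0$. For Theorem~\ref{thm:main}, take $N=s$ large and $\tau=T/N$. The coherence tends to zero, $\beta/\alpha$ tends to the arbitrary value $1+T$, and both conclusions again become equalities at $\varepsilon=0$.

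\subsection{Conditioning at Order $3s$ Is Not Enough}

We construct i.i.d.\ unit columns such that, with probability tending to one,
\begin{equation}\label{eq:counter}
\coh(A)\to0,\qquad \beta_{3s}(A)\le4,\qquad \alpha_{3s}(A)\ge0.954,\qquad \alpha_s(A;y)\le0.952 .
\end{equation}
So the order $Ks$ in Theorem~\ref{thm:main} cannot be replaced by $3s$, and the doubling in Theorem~\ref{thm:double}(a) cannot be dropped.

Let $n\to\infty$, $s=n^2$, $b=1/20$ and $\zeta=b/\sqrt{ns}$. Take orthonormal vectors $y$, $(e_u)_{u\le n^3}$ and $(f_v)_{v\le N^3}$. Each column equals
\[
\sqrt{1-1/n}\;e_u+n^{-1/2}y\qquad\text{or}\qquad \zeta\sum_{u\in W}e_u+\sqrt{1-\zeta^2|W|}\;f_v,
\]
where the first type has probability $n/N$. The indices $u,v$ and the set $W\subseteq[n^3]$, $|W|\le2n$, are independent and uniform. Let $N$ grow so fast that, with probability tending to one, every $W$ occurs at least $s$ times. With probability tending to one, the indices $v$ are also distinct, and the columns of the first type have distinct indices forming a set $W_0$ of size $(1+o(1))n$. The coherence is then $O(1/n)$.

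Split a $3s$-sparse unit vector by type as $(x',x'')$, index $x'$ by $W_0$, and let $t=n^{-1/2}\sum_ux'_u$. We have $\|Ax'\|^2\le(2+o(1))\|x'\|^2$ and $\|Ax''\|^2\le(1+6b^2)\|x''\|^2$, which gives the bound on $\beta_{3s}$. For every $W$,
\[
\Big|\sum_{u\in W\cap W_0}x'_u\Big|\le\tfrac12\big(\sqrt n\,|t|+\|x'\|_1\big).
\]
Since $\|x''\|_1\le\sqrt{3s}\,\|x''\|$, it follows that
\[
\|A(x',x'')\|^2\ge1+|t|^2-\sqrt3\,b\,\|x''\|\,(|t|+\|x'\|)-o(1)\ge1-\tfrac{\sqrt3}2b-\tfrac34b^2-o(1).
\]
Finally, put the coefficient $(2n)^{-1/2}$ on each column of the first type, and $-(2s)^{-1/2}$ on $s-|W_0|$ columns with $W=W_0$. This $s$-sparse vector has norm $1+o(1)$. Its image has squared distance $\frac12(1-b)^2+\frac12+o(1)$ from $\C y$. Substituting $b=1/20$ gives \eqref{eq:counter}.

\section{Summary}

For features drawn independently of the target, good conditioning on sparse vectors rules out an accurate sparse fit. For incoherent features, the relative ridge loss is essentially at least the reciprocal of the restricted condition number, and cosine features attain this value. The ridge term improves the condition number and raises the lower bound by the same factor. Accurate runs of HARFE must therefore be explained by arguments that allow ill-conditioning and do not try to identify the coefficients. Two points remain open. Our proof of Theorem~\ref{thm:main} gives no explicit value of $K$, and we do not know whether its coherence hypothesis is necessary.

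\begin{thebibliography}{99}
\bibitem{ACW} B.~Adcock, K.~Can, and X.~Wang. Christoffel adaptive sampling for sparse random feature expansions. arXiv:2603.18251, 2026.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CS} Z.~Chen and H.~Schaeffer. Conditioning of random feature matrices: Double descent and generalization error. arXiv:2110.11477, 2021.
\bibitem{Fou} S.~Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. \emph{SIAM J. Numer. Anal.}, 49(6):2543--2563, 2011.
\bibitem{SRFE} A.~Hashemi, H.~Schaeffer, R.~Shi, U.~Topcu, G.~Tran, and R.~Ward. Generalization bounds for sparse random feature expansions. arXiv:2103.03191, 2021.
\bibitem{Hei} S.~Heinrich. Ultraproducts in Banach space theory. \emph{J. Reine Angew. Math.}, 313:72--104, 1980.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.
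\bibitem{KMS} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.
\bibitem{MY1} P.~Ming and H.~Yu. Spectral convergence of random feature method in one dimension. arXiv:2507.07371, 2025.
\bibitem{MY2} P.~Ming and H.~Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
\bibitem{RuRo} A.~Rudi and L.~Rosasco. Generalization properties of learning with random features. In \emph{NIPS}, 2017.
\bibitem{HARFE} E.~Saha, H.~Schaeffer, and G.~Tran. HARFE: Hard-ridge random feature expansion. arXiv:2202.02877, 2022.
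\bibitem{Sch} R.~Schaback. Error estimates and condition numbers for radial basis function interpolation. \emph{Adv. Comput. Math.}, 3:251--264, 1995.
\bibitem{SB} J.~W. Silverstein and Z.~D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.}, 54:175--192, 1995.
\bibitem{YS} G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. arXiv:1904.00687, 2019.
\end{thebibliography}

\appendix
\section{Key Results}

\begin{theorem}[Hoeffding decomposition and Efron--Stein inequality {\cite[Section 8.3]{OD}, \cite[Theorem 3.1]{BLM}}]\label{thm:ES}
Let $Z$ be a square-integrable function of independent variables $X_1,\dots,X_n$. There is an orthogonal decomposition $Z=\sum_{U\subseteq[n]}Z_U$ such that $\E[Z\mid X_I]=\sum_{U\subseteq I}Z_U$ for every $I$. If each $Z^l$ is a square-integrable function of $(X_i)_{i\neq l}$, then $\Var Z\le\sum_l\E|Z-Z^l|^2$.
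\end{theorem}

\begin{lemma}[Khintchine's inequality]\label{lem:Kh}
If $p=v_0+\sum_j\sigma_jv_j$, with independent uniform signs and fixed vectors in a Hilbert space, then $\E\|p\|^4\le3(\E\|p\|^2)^2$.
\end{lemma}
\begin{proof}
Expanding gives $\E\|p\|^4=(\sum_{j\ge0}\|v_j\|^2)^2+4\sum_{0\le i<j}(\re\ip{v_i}{v_j})^2$.
\end{proof}

\begin{lemma}[Schur complements]\label{lem:schur}
Let $T:V\to W$ be an operator between Hilbert spaces with $z+g\le T^*T\le1$, where $z\ge0$ and $g>0$. Put $M=\mathrm{Id}-T(T^*T-z)^{-1}T^*$. The functional $e\mapsto\|w-Te\|^2-z\|e\|^2$ has the minimizer $b=(T^*T-z)^{-1}T^*w$, with residual $w-Tb=Mw$ and value $\ip w{Mw}$.

Let $V=V_1\oplus V_2$ be an orthogonal splitting, with $T=[T_1,T_2]$ and $b=(b_1,b_2)$. Define $M_1$ from $T_1$, and put $D=T_2^*M_1T_2-z$. Then
\[
D\ge g,\qquad Db_2=T_2^*M_1w,\qquad M_1w-Mw=M_1T_2b_2 .
\]
In particular, $0\le\ip w{(M_1-M)w}\le g^{-1}\|T_2^*M_1w\|^2$.
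\end{lemma}
\begin{proof}
The first part follows by completing the square. For the second, minimize over $e_1$ first. This leaves the functional $\ip{w-T_2e_2}{M_1(w-T_2e_2)}-z\|e_2\|^2$ and the residual $M_1(w-T_2e_2)$. At $w=0$ the functional equals $\ip{e_2}{De_2}$ and is at least $g\|e_2\|^2$. Minimizing over $e_2$ gives the two identities.
\end{proof}

\end{document}
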